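\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\R}{\mathbb R}
\newcommand{\TT}{\mathbb T}
\newcommand{\av}{\operatorname{av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\title{Optimal Sample and Network Complexity of Weak Physics-Informed Neural Networks for Conservation Laws on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
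\maketitle

\begin{abstract}
Weak physics-informed neural networks (wPINNs) approximate entropy solutions by minimizing sampled entropy residuals. For geometry-compatible conservation laws on a closed $d$-dimensional manifold with data of bounded variation, Zhou and Shi obtained the $L_1$ rate $n^{-1/(d+2)}$ up to a localization bias. The best known rate without bias is $n^{-1/(2d+4)}$, due to Shi, Tong and Zhou; it uses about $\varepsilon^{-(2d+2)}$ parameters for accuracy $\varepsilon$. We first show that the time variable costs no parameters: a ReLU network with $O(\varepsilon^{-d})$ parameters approximates the entropy solution within $\varepsilon$ uniformly in time, with no assumption on its shocks. We then introduce a relaxed wPINN loss that evaluates the network only at the $n$ random collocation points, and prove the rate $n^{-1/(d+1)}$ without bias. Up to logarithms, accuracy $\varepsilon$ is reached with $\varepsilon^{-d}$ parameters, $\varepsilon^{-d}$ initial samples and $\varepsilon^{-(d+1)}$ collocation points. We prove a matching lower bound for each of the three exponents. In particular, for every flux the minimax rate from $n_0$ initial samples is $n_0^{-1/d}$, and a wPINN of size $O(n_0)$ attains it.
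\end{abstract}

\section{Introduction}

Deep networks have become a common trial space for partial differential equations. Physics-informed neural networks (PINNs) \cite{RPK} are trained on the residual of the equation at scattered points. They are attractive on curved domains, where a network can read ambient coordinates and no surface mesh is needed. Their error analysis combines a stability estimate, an approximation theorem and a quadrature bound \cite{DM}.

Shocks make each of these steps harder. De Ryck, Mishra and Molinaro \cite{DMM} introduced weak PINNs (wPINNs), which test Kru\v zkov's entropy inequalities against an adversary. Related losses use dual norms \cite{CG}, control volumes \cite{Oub} or learned numerical fluxes \cite{EBP}. For piecewise smooth solutions in Euclidean space, Cao, Li and Li \cite{CLL} proved the error $O(h^{1/2})$ with networks of size $h^{-(d+1)}$ and exact integration.

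On a closed $d$-dimensional manifold, the main theorem of Zhou and Shi \cite{ZS} bounds the terminal $L_1$ error of a wPINN trained on $n$ random points by
\[
C_\lambda^2\,n^{-1/(d+2)}(\log n)^{4/(d+2)}+b_{\lambda,T}.
\]
Here $\lambda$ collects the widths of the test functions. Making the bias $b_{\lambda,T}$ of order $\varepsilon$ forces $C_\lambda\gtrsim\varepsilon^{-(d+2)}$. Shi, Tong and Zhou \cite{STZ} later changed the loss, averaging the entropy violation over $n$ random test centres with exact local integrals. They obtained the total error $n^{-1/(2d+4)}$ up to logarithms, which is the best rate we know of. Two features limit these results. The approximating networks spend one spatial network on each time step, and the loss multiplies the approximation error by the derivative of a narrow test function. We remove both. Our contributions are the following.

\begin{itemize}
\item We approximate every $BV$ entropy solution within $\varepsilon$, uniformly in time, by a ReLU network with $O(\varepsilon^{-d})$ parameters. The constructions in \cite{ZS,STZ} use $\varepsilon^{-(d+1)}\log(1/\varepsilon)$, and a space-time mesh of size $\varepsilon$ has about $\varepsilon^{-(d+1)}$ cells. The proof transports local medians along characteristics and shows that they seldom need to be renewed.

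\item We construct a wPINN loss that equals the nodal $L_1$ error up to the width of the test functions and the error in the initial data. This holds for all bounded trial functions at once. The loss is a finite sum over the collocation points, and the adversary solves linear programs.

\item We deduce the rate $n^{-1/(d+1)}$, up to logarithms and without bias. We also prove that the three exponents in the last row of Table~\ref{tab} are optimal, in the senses stated in Theorem~\ref{thm:lower}. For $BV$ data this answers the question on minimax rates raised in \cite{ZS}.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
& interior points & initial samples & parameters\\
\midrule
Zhou--Shi \cite{ZS} & $\varepsilon^{-(d+2)(2d+5)}$ & $\varepsilon^{-(d+2)(2d+5)}$ & $\varepsilon^{-(d+1)(2d+5)}$\\
Shi--Tong--Zhou \cite{STZ} & $\varepsilon^{-(2d+4)}$ & $\varepsilon^{-(2d+4)}$ & $\varepsilon^{-(2d+2)}$\\
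This paper & $\varepsilon^{-(d+1)}$ & $\varepsilon^{-d}$ & $\varepsilon^{-d}$\\
\bottomrule
\end{tabular}
\caption{Resources that each bound requires for a total error $\varepsilon$, up to logarithms.}\label{tab}
\end{table}

Several ingredients are borrowed. Doubling of variables is due to Kru\v zkov \cite{Kru} and Kuznetsov \cite{Kuz}, and the use of extrinsic radial test kernels follows \cite{ZS}. We mollify the Young measure \cite{DiP} of the solution, much as Perthame \cite{Per} mollifies its kinetic function. Convex relaxations over Young measures appear in \cite{MWHL}, and Lipschitz regularization by inf-convolution is classical \cite{RW}. Our weights come from the positive quadrature argument of \cite{MNW,FM}. Moving each level set with its own velocity goes back to \cite{Bre}, and networks built on flow maps were used for linear transport in \cite{LP}. Front tracking \cite{Daf} and the representations in \cite{RiW} are one-dimensional relatives of our construction. The lower bounds use the standard bump method of sampling theory; see \cite{KNS}.

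Section~\ref{sec:main} defines the method and states the results. Sections~\ref{sec:approx}, \ref{sec:stab} and~\ref{sec:quad} give the approximation, stability and quadrature estimates, and Section~\ref{sec:proof} combines them. The remaining proofs are in the appendices.

\section{Preliminaries and Main Results}\label{sec:main}

\subsection{Conservation Laws with Geometry-Compatible Flux}

Let $\M$ be a smooth closed oriented Riemannian manifold of dimension $d\ge2$, isometrically embedded in $\R^D$. We write $|x-y|$ for the ambient distance and $dx$ for the volume. Fix $T,M,V>0$ and set
\[
m=d+1,\qquad \Omega=\M\times[0,T],\qquad I=[-M,M],\qquad
\|v\|_{\infty,1}=\sup_{0\le t\le T}\|v(\cdot,t)\|_{L_1(\M)}.
\]
Let $\mathcal U$ be the set of Borel functions $u_0:\M\to I$ with $\mathrm{TV}(u_0)\le V$. We consider
\begin{equation}\label{eq:pde}
\partial_tu+\dv f_x(u)=0,\qquad u(\cdot,0)=u_0\in\mathcal U.
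\end{equation}
As in \cite{ZS,STZ}, the flux $f_x(c)\in T_x\M$ is smooth in $(x,c)$ and geometry-compatible: $\dv f_x(c)=0$ for each constant $c$. For $z=(x,t)$ put
\[
b_c(x)=\partial_cf_x(c),\qquad F_x(a,c)=\operatorname{sgn}(a-c)\bigl(f_x(a)-f_x(c)\bigr),\qquad G_z(a,c)=\bigl(F_x(a,c),|a-c|\bigr).
\]
These fields are divergence-free, and $F,G$ are symmetric in $(a,c)$. For functions of $z$, the symbol $\nabla$ denotes the space-time gradient.

Constants $C,c_0>0$, and those implied by $\lesssim$ and $\asymp$, may change from line to line. They depend only on the embedded manifold, on $f,T,M,V$, and on the confidence exponent $A$ where one appears.

By \cite[Theorem 4.4]{BL}, problem \eqref{eq:pde} has a unique entropy solution $u$. It takes values in $I$ and satisfies
\begin{equation}\label{eq:bv}
\mathrm{TV}(u(t))\le C,\qquad \|u(t)-u(s)\|_{L_1(\M)}\le C|t-s|,\qquad s,t\in[0,T].
\end{equation}
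Since $u$ is continuous in time, a cutoff in the entropy inequalities gives, for $a\in\R$, $\tau\le T$ and smooth $\xi\ge0$,
\begin{equation}\label{eq:ent}
\int_{\M\times[0,\tau]}G_z(a,u(z))\cdot\nabla\xi(z)\,dz\ \ge\ \Bigl[\int_\M|u(x,s)-a|\,\xi(x,s)\,dx\Bigr]_{s=0}^{s=\tau}.
\end{equation}

\subsection{Neural Network Classes}

We use the classes of \cite{ZS}. Thus $\F(L,W,S,B,M)$ consists of the ReLU networks $\R^{D+1}\to I$ with at most $L$ hidden layers, width at most $W$, and at most $S$ nonzero parameters, each bounded by $B$ in absolute value. Fix $B\in\{1,\infty\}$. Throughout, $\delta\in(0,\delta_0]$ is a resolution, where $\delta_0$ is a sufficiently small constant. With $C_2,C_3\ge1$ from Theorem~\ref{thm:approx}, set
\begin{equation}\label{eq:class}
\F_\delta=\F(L,W,S,B,M),\qquad L=\lceil C_2\log(1/\delta)\rceil,\qquad W=S=\lceil C_2\delta^{-d}\rceil.
\end{equation}
To control the network itself at a fixed time, \cite{ZS} restricts its temporal modulus. The corresponding subclass here is
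\[
\F_\delta^{\rm osc}=\{v\in\F_\delta:\|\osc_\delta v\|_{\infty,1}\le C_3\delta\},\qquad
\osc_\delta v(z)=\sup_{z'\in\Omega,\ |z'-z|\le\delta}|v(z')-v(z)|.
\]

\subsection{Construction of Relaxed wPINNs}\label{sec:loss}

\emph{Nodes and weights.} Let $Z_i=(X_i,t_i)\in\Omega$, $1\le i\le n$, be collocation points whose fill distance satisfies
\begin{equation}\label{eq:fill}
\sup_{z\in\Omega}\min_{i\le n}|z-Z_i|\le c_*\delta,
\end{equation}
with $c_*\in(0,1]$ from Theorem~\ref{thm:quad}. Let $\TT=\R/2T\mathbb Z$, and let $|t|\in[0,T]$ be the distance from $t\in\TT$ to $0$. Equip $\N=\M\times\TT$ with the distance $(|x-y|^2+|t-s|^2)^{1/2}$, and let $U(z)\subset\N$ be the closed ball of radius $\delta$ about $z$.

Functions on $\Omega$ are extended to $\N$ through the folding map $(x,t)\mapsto(x,|t|)$, which is $1$-Lipschitz. We add the mirror nodes $Z_{n+i}=(X_{n+i},t_{n+i})=(X_i,-t_i)$, which require no new evaluations. Sums over nodes run from $1$ to $2n$ unless stated otherwise. Theorem~\ref{thm:quad} provides weights $w_i>0$ that depend only on the nodes and on $\delta$. For $v:\Omega\to I$, write $v_i=v(Z_i)$ and define the local average
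\[
\Pi v(z)=\sum_{Z_i\in U(z)}w_iv_i\Big/\sum_{Z_i\in U(z)}w_i .
\]

\emph{Initial data.} We observe $u_0$ at $n_0\ge2$ independent uniform points $X^0_k\in\M$. Let $\widehat u_0(x)$ be the value observed at the sample point nearest to $x$, with ties broken by index, and put $e_0=\|\widehat u_0-u_0\|_{L_1(\M)}$. Let $g_i$ be the mean of $\widehat u_0$ over $\{y\in\M:|y-X_i|\le\delta\}$.

\emph{Test networks.} Fix a smooth radial $\chi\ge0$ on $\R^D$, supported in $\{|\omega|\le1/2\}$, and define $\varphi$ by
\[
\varphi(|X|^2)=\Bigl(\int\chi(\omega)\cos(\omega\cdot X)\,d\omega\Bigr)^2=\int_{|\omega|\le1}(\chi*\chi)(\omega)\,e^{i\omega\cdot X}d\omega .
\]
We scale $\chi$ so that $\int_{\R^d}\varphi(|y|^2)\,dy=1$. The function $\varphi\ge0$ is smooth, is positive on $[0,9]$, and decays rapidly with all its derivatives. Let $\jmath:\TT\to\R^2$ parametrize a circle by arc length, and put
\begin{gather*}
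K(x,y)=\delta^{-d}\varphi\bigl(|x-y|^2/\delta^2\bigr),\qquad
\kappa(t)=c_\delta\,\delta^{-1}\varphi\bigl(|\jmath(t)-\jmath(0)|^2/\delta^2\bigr),\\
\Phi\bigl((x,t),(y,s)\bigr)=K(x,y)\kappa(t-s),\qquad \rho=\kappa*\kappa,\qquad w_i^\tau=w_i\int_0^\tau\kappa(t_i-s)\,ds.
\end{gather*}
Here $c_\delta\asymp1$ is chosen so that $\int_\TT\kappa=1$; hence $w_i^\tau\le w_i$.

Let $\mathcal T=\delta\mathbb Z\cap(0,T]$ be the set of horizons. Let $\mathcal C\subset I$ be a uniform grid of levels that contains $\pm M$ and has spacing in $[\delta/2,\delta]$. The adversary chooses $\tau\in\mathcal T$ and an element of the polytope
\[
\mathcal P_\tau=\Bigl\{\mu=(\mu_{j,c})_{j\le2n,\,c\in\mathcal C}:\ \mu_{j,c}\ge0,\ \sum_c\mu_{j,c}=w_j^\tau\Bigr\}.
\]
These are the outer weights of nonnegative test networks $\xi_c=\sum_j\mu_{j,c}\Phi(\cdot,Z_j)$, one for each level. Their total Kru\v zkov residual density at the state $a$ is
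\[
r_\mu(z,a)=-\sum_{c\in\mathcal C}G_z(a,c)\cdot\nabla\xi_c(z).
\]

\emph{The loss.} The relaxed wPINN loss is
\begin{equation}\label{eq:loss}
\begin{aligned}
\J(v)=\max_{\tau\in\mathcal T}\max_{\mu\in\mathcal P_\tau}\Bigl\{&\sum_iw_i^\tau\min_{a\in\mathcal C}\bigl[r_\mu(Z_i,a)+\rho(t_i)|a-g_i|+\rho(t_i-\tau)|a-v_i|\bigr]\\
&-\sum_{j,c}\mu_{j,c}\,\rho(t_j)|c-g_j|\Bigr\}.
\end{aligned}
\end{equation}
If one sets $a=v_i$, the braces contain the sampled entropy residual, the initial mismatch, and the initial trace term of the entropy inequality. The relaxation lets the state move away from $v_i$ at a linear price. It replaces the residual density by a Lipschitz envelope, so errors in $v$ are no longer multiplied by $\nabla\xi_c$. For each horizon, the maximization over $\mu$ is a linear program.

We call $u_n$ a \emph{$\gamma$-minimizer} over a class if it belongs to the class and $\J(u_n)$ exceeds the infimum over the class by at most $\gamma\ge0$.

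\subsection{Main Results}

\begin{theorem}\label{thm:main}
Let $u_0\in\mathcal U$ and $A\ge1$. Let $Z_1,\dots,Z_n$ be independent and uniform on $\Omega$, and let $n^{d/(d+1)}(\log n)^{d+1}\le n_0\le n$. Put $\delta=C_1(\log n/n)^{1/(d+1)}$ with a sufficiently large constant $C_1$. For all large $n$, with probability at least $1-n^{-A}$, condition \eqref{eq:fill} holds and every $\gamma$-minimizer $u_n$ of $\J$ over $\F_\delta$ satisfies
\begin{align}
\|\Pi u_n-u\|_{\infty,1}&\lesssim(\log n/n)^{1/(d+1)}+\gamma,\label{eq:main1}\\
\|u_n-u\|_{L_1(\Omega)}&\lesssim(\log n/n)^{1/(d+1)}(\log n)^2+\gamma.\label{eq:main2}
\end{align}
The networks have $L\lesssim\log n$ and $W,S\lesssim(n/\log n)^{d/(d+1)}$.
\end{theorem}

As in \cite{STZ}, the class is unconstrained, and the bound at fixed times concerns a local average of the network. On the subclass $\F_\delta^{\rm osc}$ no averaging is needed.

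\begin{corollary}\label{cor:osc}
On the same event, every $\gamma$-minimizer $u_n$ over $\F_\delta^{\rm osc}$ satisfies
\[
\sup_{0\le t\le T}\|u_n(\cdot,t)-u(\cdot,t)\|_{L_1(\M)}\lesssim(\log n/n)^{1/(d+1)}+\gamma.
\]
\end{corollary}

With deterministic nodes the logarithms disappear.

\begin{corollary}\label{cor:minimax}
Let $n_0$ be large and $\delta=n_0^{-1/d}$. Take any deterministic nodes satisfying \eqref{eq:fill}; $O(n_0^{1+1/d})$ nodes suffice. Let $u_n$ be a measurable choice of $\delta$-minimizer over $\F_\delta^{\rm osc}$. Then $u_n$ has $O(n_0)$ nonzero parameters, and
\[
\sup_{u_0\in\mathcal U}\mathbb E\|u_n-u\|_{\infty,1}\lesssim n_0^{-1/d}.
\]
\end{corollary}

\begin{theorem}\label{thm:lower}
The following hold for every smooth geometry-compatible flux.
\begin{enumerate}
\item[(a)] Every estimator $\widehat u$ based on the $n_0$ initial observations and on full knowledge of $f$ satisfies $\sup_{u_0\in\mathcal U}\mathbb E\|\widehat u-u(T)\|_{L_1(\M)}\gtrsim n_0^{-1/d}$.
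\item[(b)] Let $L,S\ge2$ and let $\varepsilon$ be small. If for each $u_0\in\mathcal U$ some $v\in\F(L,W,S,\infty,M)$ satisfies $\|v(T)-u(T)\|_{L_1(\M)}\le\varepsilon$, then $SL\log S\gtrsim\varepsilon^{-d}/\log(1/\varepsilon)$.
\item[(c)] For any $n$ nodes and any integer $1\le Q\le n^{d/(d+1)}$, there is a $1$-Lipschitz network $\phi\in\F(2,CQ,CQ,1,M)$ that vanishes near every node and near $t=0$, and has $\|\phi\|_{\infty,1}\gtrsim Q/n$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (c), take $\delta$ as in Theorem~\ref{thm:main} and $Q$ a small multiple of $\delta^{-d}$. Then $\phi\in\F_\delta^{\rm osc}$ and $\|\phi\|_{\infty,1}\gtrsim\delta/\log n$. No loss built from the initial trace and from values or derivatives at the nodes distinguishes $\phi$ from the exact solution $0$. Hence no such loss can guarantee a better exponent on this class. Parts (a) and (b) do not depend on the choice of loss. The exponent $1/(d+2)$ discussed in \cite{ZS} is the minimax exponent for noisy observations, whereas the observations here and in \cite{ZS} are exact.
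\end{remark}

\begin{remark}
The rates are proved for the loss \eqref{eq:loss}, not for the losses of \cite{ZS,STZ}. As in those papers, they concern global minimizers or near-minimizers. We neither analyze a training algorithm nor report experiments. The constants involve finitely many higher derivatives of $f$ and may grow exponentially in $T$.
\end{remark}

\paragraph{Error decomposition.}
Let $\av_E$ denote the mean over a set $E$. Put $\bar u(z)=\av_{U(z)}u$ and $\bar u_i=\bar u(Z_i)$, and define the nodal error
\[
\D(v)=\max_{\tau\in\mathcal T}\D_\tau(v),\qquad \D_\tau(v)=\sum_iw_i^\tau\rho(t_i-\tau)|v_i-\bar u_i|.
\]
If $u_n$ is a $\gamma$-minimizer over a class that contains $v_\delta$, then
\begin{equation}\label{eq:decomp}
\D(u_n)\le\D(v_\delta)+2\sup_v|\J(v)-\D(v)|+\gamma.
\end{equation}
The next two sections control the first two terms on the right.

\section{Approximation Error Analysis}\label{sec:approx}

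Since the loss reads point values, we measure approximation by the local maximal error
\[
E_\delta v(z)=\sup_{z'\in\Omega,\ |z'-z|\le\delta}|v(z')-u(z)|.
\]
It dominates both $|v-u|$ and $\frac12\osc_\delta v$.

\begin{theorem}\label{thm:approx}
There are constants $C_2,C_3\ge1$ such that, for every $u_0\in\mathcal U$ and $\delta\le\delta_0$, the class \eqref{eq:class} with $B=1$ contains a network $v_\delta$ with $\|E_\delta v_\delta\|_{\infty,1}\le C_3\delta/2$. In particular $v_\delta\in\F_\delta^{\rm osc}$.
\end{theorem}

The proof is in Appendix~\ref{app:approx}. It rests on the fact that the set $\{u>c\}$ is transported by $b_c$ up to an error controlled by the spatial variation of $u$, uniformly in $c$. A median of $u$ on a ball of radius $\delta$ therefore remains an approximate median along its characteristic, until the surrounding tube has collected variation of order $\delta^d$. The total variation in space-time is bounded, so $O(\delta^{-d})$ tubes cover $\Omega$. Each tube costs a bounded number of parameters.

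\section{Localized $L_1$-Stability Analysis}\label{sec:stab}

Estimates of Kuznetsov type bound the error by the residual. For the relaxed loss the converse also holds, with constant one. Both results of this section are deterministic and assume only \eqref{eq:fill}.

\begin{theorem}\label{thm:stab}
For every function $v:\Omega\to I$,
\[
|\J(v)-\D(v)|\le C(\delta+e_0).
\]
\end{theorem}

The nodal error is compared with continuous norms as follows.

\begin{proposition}\label{prop:nodal}
We have $\|\bar u-u\|_{L_1(\Omega)}\lesssim\delta$, and every continuous $v:\Omega\to I$ satisfies
\[
\D(v)\lesssim\|E_\delta v\|_{\infty,1},\qquad
\sum_{i\le n}w_i|v_i-\bar u_i|\lesssim\D(v),\qquad
\|\Pi v-u\|_{\infty,1}\lesssim\D(v)+\delta .
\]
\end{proposition}

Both proofs are in Appendix~\ref{app:stab}. There we write the loss as a bilinear game and show that the mollified Young measure of $u$ is nearly optimal for both players.

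\section{Quadrature Error Analysis}\label{sec:quad}

After this mollification, the residual integrands are superpositions of plane waves with smooth amplitudes. Positive weights integrate them very accurately. Let $\iota(x,t)=(x,\jmath(t))\in\R^{D+2}$, and let $N_\delta$ be the largest number of nodes in a ball $U(z)$.

\begin{theorem}\label{thm:quad}
There is a constant $c_*\in(0,1]$ such that, under \eqref{eq:fill}, there are weights with
\begin{equation}\label{eq:w1}
\sum_{Z_i\in U(z)}w_i\asymp\delta^m\quad(z\in\N),\qquad w_i\gtrsim\delta^m/N_\delta,
\end{equation}
and such that, for all smooth $\alpha$ on $\N$ and all $\omega\in\R^{D+2}$ with $|\omega|\le3/\delta$,
\begin{equation}\label{eq:w2}
\Bigl|\sum_iw_i\alpha(Z_i)e^{i\omega\cdot\iota(Z_i)}-\int_\N\alpha(z)e^{i\omega\cdot\iota(z)}dz\Bigr|\le C\delta^{2m+2}\|\alpha\|_{C^{3m+2}}.
\end{equation}
\end{theorem}

The weights are found by solving one linear feasibility problem in each chart. Randomness enters only through the next statement.

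\begin{proposition}\label{prop:random}
Let $A\ge1$ and let $n,n_0$ be large.
\begin{enumerate}
\item[(a)] We have $\mathbb Ee_0\lesssim n_0^{-1/d}$. With probability at least $1-n_0^{-A}$, we have $e_0\lesssim(\log n_0)^{1+1/d}n_0^{-1/d}$.
\item[(b)] Let the nodes and $\delta$ be as in Theorem~\ref{thm:main}. With probability at least $1-n^{-A}$, condition \eqref{eq:fill} holds, $N_\delta\lesssim n\delta^m$, and
\begin{equation}\label{eq:ratio}
\|v-\bar u\|_{L_1(\Omega)}\lesssim\frac1n\sum_{i\le n}|v_i-\bar u_i|+\delta(\log n)^2\qquad\text{for all }v\in\F_\delta.
\end{equation}
\end{enumerate}
\end{proposition}

The proofs are in Appendix~\ref{app:quad}. We also need a standard covering bound. For $L,S\ge2$, $0<\epsilon\le1/2$ and every probability measure $\mathsf Q$,
\begin{equation}\label{eq:cover}
\log N\bigl(\epsilon,\F(L,W,S,\infty,M),L_1(\mathsf Q)\bigr)\lesssim SL\log S\,\log(1/\epsilon).
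\end{equation}
Indeed, after idle units are deleted there are at most $(CS)^{CS}$ sparsity patterns. Each gives a class of pseudo-dimension $O(SL\log S)$ \cite{BHLM}. An $I$-valued class of pseudo-dimension $k\ge1$ has $L_1(\mathsf Q)$ covering numbers at most $(C/\epsilon)^{Ck}$ \cite{Hau}.

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollaries~\ref{cor:osc} and~\ref{cor:minimax}]
Assume \eqref{eq:fill}. The network $v_\delta$ of Theorem~\ref{thm:approx} lies in $\F_\delta^{\rm osc}\subset\F_\delta$, and $\D(v_\delta)\lesssim\delta$ by Proposition~\ref{prop:nodal}. By \eqref{eq:decomp}, Theorem~\ref{thm:stab} and Proposition~\ref{prop:nodal}, a $\gamma$-minimizer over either class satisfies
\begin{equation}\label{eq:det}
\D(u_n)+\|\Pi u_n-u\|_{\infty,1}\lesssim\delta+e_0+\gamma.
\end{equation}
Folding is $1$-Lipschitz, so $|v-\Pi v|\le\osc_\delta v$ on $\Omega$. A $\gamma$-minimizer over $\F_\delta^{\rm osc}$ therefore also satisfies
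\begin{equation}\label{eq:det2}
\|u_n-u\|_{\infty,1}\lesssim\delta+e_0+\gamma.
\end{equation}
Taking expectations and using Proposition~\ref{prop:random}(a) proves Corollary~\ref{cor:minimax}.

For random nodes, apply Proposition~\ref{prop:random} with $3A$ in place of $A$. Since $n_0\ge n^{2/3}$, its conclusions hold with probability at least $1-n^{-A}$. The assumption on $n_0$ then gives $e_0\lesssim n^{-1/m}\lesssim\delta$. So \eqref{eq:det} gives \eqref{eq:main1}, and \eqref{eq:det2} gives Corollary~\ref{cor:osc}. On the same event $w_i\gtrsim1/n$ by \eqref{eq:w1}. Hence \eqref{eq:ratio} and Proposition~\ref{prop:nodal} give $\|u_n-u\|_{L_1(\Omega)}\lesssim\D(u_n)+\delta(\log n)^2$, which proves \eqref{eq:main2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For small $r$, choose $3r$-separated points $x_1,\dots,x_{Q_r}\in\M$ with $Q_r\asymp r^{-d}$. Let $\beta:\R^D\to[0,1]$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Set
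\[
u_0^\omega(x)=\eta r\sum_k\omega_k\,\beta\bigl((x-x_k)/r\bigr),\qquad\omega\in\{0,1\}^{Q_r}.
\]
Then $\|u_0^\omega\|_{C^1}\le C\eta$, so $u_0^\omega\in\mathcal U$ for a small constant $\eta$.

Let $\Psi^c_t$ be the flow of $b_c$. For $t\le T$, the map $x\mapsto\Psi^0_{-t}\bigl(\Psi_t^{u_0^\omega(x)}(x)\bigr)$ is $C\eta$-close to the identity in $C^1$, so it is a diffeomorphism when $\eta$ is small. Thus $u^\omega(\Psi_t^{u_0^\omega(x)}(x),t)=u_0^\omega(x)$ defines a smooth solution of $\partial_tu+b_u\cdot\nabla_xu=0$. By geometry compatibility it solves \eqref{eq:pde}, and it is the entropy solution. The difference of two smooth solutions solves a continuity equation with a smooth velocity, which preserves its $L_1$ norm. Therefore
\begin{equation}\label{eq:sep}
\|u^\omega(T)-u^{\omega'}(T)\|_{L_1}=\|u_0^\omega-u_0^{\omega'}\|_{L_1}\gtrsim r^{d+1}\,\#\{k:\omega_k\ne\omega_k'\}.
\end{equation}

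(a) Take $r\asymp n_0^{-1/d}$ with $Q_r\ge2n_0$, and draw $\omega$ uniformly. Obtain $\omega'$ by flipping every coordinate whose bump has no sample point in its support. There are at least $Q_r/2$ such coordinates. Given the sample points, $\omega'$ is uniform and produces the same observations as $\omega$. The average risk is thus at least $\frac12\mathbb E\|u^\omega(T)-u^{\omega'}(T)\|_{L_1}\gtrsim r$.

(b) The Varshamov--Gilbert bound gives at least $2^{Q_r/8}$ vectors $\omega$ with pairwise Hamming distance at least $Q_r/8$. Take $r=C\varepsilon$ with $C$ large. By \eqref{eq:sep} their terminal states are $5\varepsilon$-separated, so the approximating networks are $3\varepsilon$-separated at time $T$. Now apply \eqref{eq:cover} with $\mathsf Q$ uniform on $\M\times\{T\}$.

(c) Take $r=c_0n^{-1/m}$. The closed balls of radius $r$ about the points $(x_k,3jr)$, $1\le j\le T/(3r)$, are disjoint and do not meet $\{t=0\}$. For small $c_0$ there are at least $2n$ of them, and $Q_r\ge2Q$. So for some $j$ at least half of the $Q_r$ balls contain no node. Let $q_1,\dots,q_Q$ be centres of such balls, and set $\phi(z)=\eta\sum_l(r-|z-q_l|_{\ell_1})_+$. For a small constant $\eta$, this is a $1$-Lipschitz network in the stated class, and $\|\phi(\cdot,3jr)\|_{L_1}\gtrsim Qr^{d+1}\gtrsim Q/n$.
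\end{proof}

\appendix

\section{Notation and Kernel Estimates}

For kernels on $\M$, write $(K_1\circ K_2)(x,y)=\int K_1(x,x')K_2(x',y)\,dx'$. The symbols $\nabla_1,\nabla_2$ denote gradients in the first and second argument. Define the majorants
\[
P(x,y)=\delta^{-d}(1+|x-y|/\delta)^{-d-2},\qquad p(t)=\delta^{-1}(1+|t|/\delta)^{-3}.
\]
They have bounded integrals, $\int|t|p(t)\,dt\lesssim\delta$, and they change by a bounded factor when an argument moves by $\delta$. Since one of $|x-x'|$ and $|x'-y|$ is at least $|x-y|/2$, we have $P\circ P\lesssim P$, and likewise $p*p\lesssim p$. The decay of $\varphi$ gives
\[
K\lesssim P,\qquad\kappa+\rho\lesssim p,\qquad|\nabla_1\Phi|+|\nabla_2\Phi|\lesssim\delta^{-1}P(x,y)\,p(t-s).
\]
By \eqref{eq:w1} and Fubini's theorem, every $\psi\ge0$ on $\N$ satisfies
\begin{equation}\label{eq:avg}
\sum_iw_i\av_{U(Z_i)}\psi\lesssim\int_\N\psi .
\end{equation}
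In particular, uniformly in $(y,s)\in\N$,
\begin{equation}\label{eq:sums}
\sum_iw_i+\sum_iw_i\,p(t_i-s)+\sum_iw_i\,p(t_i-s)P(X_i,y)\lesssim1.
\end{equation}
The variation of $u$ near a node is measured by
\[
\sigma_i(s)=p(t_i-s)\int_\M P(X_i,y)\,|u(y,s)-\bar u_i|\,dy .
\]

\begin{lemma}\label{lem:bv}
For all $s\in\TT$ and $r>0$,
\begin{gather}
\iint_{|x-y|\le r}|u(x,s)-u(y,s)|\,dx\,dy\lesssim r^{d+1},\qquad
\iint P(x,y)|u(x,s)-u(y,s)|\,dx\,dy\lesssim\delta,\label{eq:bv1}\\
\sum_iw_i\sigma_i(s)\lesssim\int_\N\int_\M p(t-s)P(x,y)\,|u(y,s)-u(x,t)|\,dy\,dx\,dt\lesssim\delta.\label{eq:bv2}
\end{gather}
\end{lemma}

\begin{proof}
For small $r$, the first bound follows in finitely many charts from \eqref{eq:bv} and the translation estimate $\|\psi(\cdot+h)-\psi\|_{L_1}\le|h|\,\mathrm{TV}(\psi)$. For $r$ bounded below it follows from $|u|\le M$. The second bound follows from the first and from
\[
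P(x,y)\lesssim\delta^{-d}\sum_{j\ge0}2^{-j(d+2)}\mathbf 1_{\{|x-y|\le2^j\delta\}}.
\]
The first inequality in \eqref{eq:bv2} follows from $|u(y,s)-\bar u_i|\le\av_{U(Z_i)}|u(y,s)-u(\cdot)|$ and \eqref{eq:avg}. For the second, insert $u(x,s)$ and use \eqref{eq:bv1} and \eqref{eq:bv}. The time Lipschitz bound persists on $\TT$ because folding is $1$-Lipschitz.
\end{proof}

\begin{lemma}\label{lem:mass}
The mass $\zeta(x)=\int_\M K(x,y)\,dy$ satisfies $|\zeta-1|\lesssim\delta^2$ and $|\nabla\zeta|\lesssim\delta$.
\end{lemma}

\begin{proof}
Near $x$, write $\M$ as a graph $y=x+h+\psi(h)$, with $h\in T_x\M$ and $\psi(h)\perp T_x\M$. Uniformly in $x$, we have $|\psi(h)|\lesssim|h|^2$ and $dy=(1+O(|h|^2))\,dh$. The rest of $\M$ contributes less than any power of $\delta$. With $h=\delta k$,
\[
0\le|x-y|^2/\delta^2-|k|^2\lesssim\delta^2|k|^4 .
\]
The mean value theorem and the rapid decay of $\varphi,\varphi'$ give $\zeta(x)=\int\varphi(|k|^2)\,dk+O(\delta^2)$. For a unit vector $e\in T_x\M$ we have $(x-y)\cdot e=-\delta\,k\cdot e$. The same argument applied to $\varphi'$ gives
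\[
e\cdot\nabla\zeta(x)=-2\delta^{-1}\Bigl(\int_{T_x\M}\varphi'(|k|^2)\,k\cdot e\,dk+O(\delta^2)\Bigr).
\]
The integral vanishes because its integrand is odd.
\end{proof}

\section{$L_1$ Stability of the Relaxed Loss}\label{app:stab}

Fix $\tau\in\mathcal T$ and let $\Omega_\tau=\M\times[0,\tau]$. For $\nu,\mu\in\mathcal P_\tau$ and a vector $y=(y_i)$, put
\[
\A(\nu,\mu)=-\sum_{i,a}\sum_{j,c}\nu_{i,a}\mu_{j,c}\,G_{Z_i}(a,c)\cdot\nabla_1\Phi(Z_i,Z_j),\qquad
\B_s(\nu,y)=\sum_{i,a}\nu_{i,a}\,\rho(t_i-s)|a-y_i|.
\]
A linear function on a simplex attains its minimum at a vertex. Hence $\J=\max_\tau\J_\tau$, where
\begin{equation}\label{eq:game}
\J_\tau(v)=\max_{\mu\in\mathcal P_\tau}\min_{\nu\in\mathcal P_\tau}\bigl[\A(\nu,\mu)+\B_0(\nu,g)-\B_0(\mu,g)+\B_\tau(\nu,v)\bigr].
\end{equation}
Let $\mathsf h_c$, $c\in\mathcal C$, be the piecewise linear hat functions of the grid $\mathcal C$. They sum to one on $I$, so
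\[
\mu^*_{j,c}=\frac{w_j}{\zeta(X_j)}\int_{\Omega_\tau}\Phi(Z_j,z')\,\mathsf h_c(u(z'))\,dz'
\]
defines an element of $\mathcal P_\tau$.

\begin{lemma}\label{lem:saddle}
For every $\nu\in\mathcal P_\tau$,
\begin{equation}\label{eq:saddle}
\min\{\A(\nu,\mu^*),\,-\A(\mu^*,\nu)\}\ge\B_\tau(\nu,\bar u)-\B_0(\nu,\bar u)-C\delta.
\end{equation}
Moreover, $\B_0(\mu^*,\bar u)+\B_\tau(\mu^*,\bar u)\lesssim\delta$.
\end{lemma}

\begin{proof}
By the symmetry of $G$ and $\Phi$, the two quantities on the left of \eqref{eq:saddle} equal $\sum_{i,a}\nu_{i,a}R^\ell(Z_i,a)$ for $\ell=1,2$, where
\[
R^1(z,a)=-\sum_{j,c}\mu^*_{j,c}\,G_z(a,c)\cdot\nabla_1\Phi(z,Z_j),\qquad
R^2(z,a)=\sum_{j,c}\mu^*_{j,c}\,G_{Z_j}(a,c)\cdot\nabla_2\Phi(z,Z_j).
\]
We bound $R^\ell$ from below for each $a\in\mathcal C$. Write $z=(x,t)$ and $z'=(y,s)$.

\emph{Step 1: from sums to integrals.} The only kink of $b\mapsto G_z(a,b)$ is at the grid point $a$. Linear interpolation therefore gives
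\[
\sum_c\mathsf h_c(b)\,G_z(a,c)=G_z(a,b)+O(\delta^2),\qquad b\in I.
\]
Also $1/\zeta=1+O(\delta^2)$, and $\sum_jw_j|\nabla_\ell\Phi(z,Z_j)|\lesssim\delta^{-1}$ by \eqref{eq:sums}. It follows that
\[
R^\ell(z,a)=\int_{\Omega_\tau}\sum_jw_j\,Y^\ell_{u(z')}(Z_j)\,dz'+O(\delta),
\]
where, for fixed $z,z',a$ and $q\in\N$,
\[
Y^1_b(q)=-G_z(a,b)\cdot\nabla_1\Phi(z,q)\,\Phi(q,z'),\qquad
Y^2_b(q)=G_q(a,b)\cdot\nabla_2\Phi(z,q)\,\Phi(q,z').
\]
The kernel $\Phi(z,q)$ is an integral of $e^{i\omega\cdot(\iota(z)-\iota(q))}$ over $|\omega|\le\sqrt2/\delta$, against a measure of mass $O(\delta^{-m})$. Thus $Y^\ell_b$ is an integral of functions $\alpha(q)e^{i\omega\cdot\iota(q)}$ with $|\omega|\le3/\delta$, against a measure of total variation $O(\delta^{-2m-1})$. Each amplitude $\alpha$ is either $1$ or an ambient component of $G_q(a,b)$, and these are smooth in $q$ uniformly in $a,b\in I$. By \eqref{eq:w2},
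\begin{equation}\label{eq:step1}
R^\ell(z,a)=\int_{\Omega_\tau}\int_\N Y^\ell_{u(z')}(q)\,dq\,dz'+O(\delta).
\end{equation}

\emph{Step 2: moving the derivative to $z'$.} The time derivatives of $\Phi$ in its two arguments cancel, so
\begin{equation}\label{eq:comm}
G_z(a,b)\cdot\nabla_1\Phi(z,z')+G_{z'}(a,b)\cdot\nabla_2\Phi(z,z')=\Gamma_b(x,y)\,\kappa(t-s),
\end{equation}
where
\begin{align*}
\Gamma_b(x,y)&=F_x(a,b)\cdot\nabla_1K(x,y)+F_y(a,b)\cdot\nabla_2K(x,y)\\
&=2\delta^{-d-2}\varphi'\bigl(|x-y|^2/\delta^2\bigr)\,(x-y)\cdot\bigl(F_x(a,b)-F_y(a,b)\bigr).
\end{align*}
The map $b\mapsto F_x(a,b)-F_y(a,b)$ has Lipschitz constant $O(|x-y|)$. Hence $|\Gamma_b-\Gamma_{b'}|\lesssim|b-b'|P$, and $|\Gamma_b|\lesssim P$ because $\Gamma_a=0$. Since $F(a,b)$ is divergence-free, Lemma~\ref{lem:mass} gives
\[
\int_\M\Gamma_b(x,y)\,dy=F_x(a,b)\cdot\nabla\zeta(x)=O(\delta).
\]

Put $H(z,z')=\int_\N\Phi(z,q)\Phi(q,z')\,dq=(K\circ K)(x,y)\,\rho(t-s)\ge0$. In $\int Y^2_b$, integrate by parts and apply \eqref{eq:comm} to the pair $(q,z')$. In $\int Y^1_b$, first apply \eqref{eq:comm} to the pair $(z,q)$. This gives
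\begin{equation}\label{eq:step2}
\int_\N Y^\ell_b(q)\,dq=G_{z'}(a,b)\cdot\nabla_2H(z,z')-\Gamma^\ell_b(x,y)\,\rho(t-s),
\end{equation}
with $\Gamma^2_b=K\circ\Gamma_b$ and $\Gamma^1_b=K\circ\Gamma_b+\Gamma_b\circ K$. The bounds on $\Gamma_b$, together with $P\circ P\lesssim P$ and $\zeta=1+O(\delta^2)$, give
\begin{equation}\label{eq:gam}
|\Gamma^\ell_b-\Gamma^\ell_{b'}|\lesssim|b-b'|P,\qquad\Bigl|\int_\M\Gamma^\ell_b(x,y)\,dy\Bigr|\lesssim\delta.
\end{equation}

\emph{Step 3: the entropy inequality.} Take $z=Z_i$ and insert \eqref{eq:step2} into \eqref{eq:step1}. Comparing $b=u(z')$ with the constant $b'=\bar u_i$ in \eqref{eq:gam} yields
\[
\Bigl|\int_{\Omega_\tau}\Gamma^\ell_{u(z')}(X_i,y)\,\rho(t_i-s)\,dz'\Bigr|\lesssim\delta+\int_0^T\sigma_i(s)\,ds.
\]
To the other term apply \eqref{eq:ent} with $\xi=H(Z_i,\cdot)$. Its boundary terms, at $s\in\{0,\tau\}$, are
\[
\rho(t_i-s)\int_\M(K\circ K)(X_i,y)\,|u(y,s)-a|\,dy=\rho(t_i-s)|a-\bar u_i|+O(\sigma_i(s)+\delta).
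\]
Altogether,
\[
R^\ell(Z_i,a)\ge\bigl(\rho(t_i-\tau)-\rho(t_i)\bigr)|a-\bar u_i|-C\Bigl(\delta+\sigma_i(0)+\sigma_i(\tau)+\int_0^T\sigma_i(s)\,ds\Bigr).
\]
Multiply by $\nu_{i,a}$ and sum. Since $\sum_a\nu_{i,a}\le w_i$, the bounds \eqref{eq:sums} and \eqref{eq:bv2} give \eqref{eq:saddle}.

\emph{Step 4: concentration of $\mu^*$.} Let $s_0\in\{0,\tau\}$. We have $p(t-s_0)\le p(s-s_0)(1+|t-s|/\delta)^3$, and $\kappa$ decays rapidly. Hence $\rho(t-s_0)\kappa(t-s)\lesssim p(s-s_0)p(t-s)$. Moreover $\sum_c\mathsf h_c(b)|c-\bar u_j|\le|b-\bar u_j|+\delta$. By \eqref{eq:sums} and \eqref{eq:bv2},
\[
\B_{s_0}(\mu^*,\bar u)\lesssim\delta+\int_0^\tau p(s-s_0)\sum_jw_j\sigma_j(s)\,ds\lesssim\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
The definition of $g_i$ gives
\[
\rho(t_i)|g_i-\bar u_i|\lesssim\sigma_i(0)+p(t_i)\int_\M P(X_i,y)\,|\widehat u_0(y)-u_0(y)|\,dy .
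\]
So $\sum_iw_i\rho(t_i)|g_i-\bar u_i|\lesssim\delta+e_0$ by \eqref{eq:sums} and \eqref{eq:bv2}. Replacing $g$ by $\bar u$ in \eqref{eq:game} therefore changes the value by $O(\delta+e_0)$. Call the new value $\J_\tau'(v)$.

Choosing $\mu=\mu^*$ and using Lemma~\ref{lem:saddle} and the triangle inequality, we get
\[
\J'_\tau(v)\ge\min_\nu\bigl[\B_\tau(\nu,\bar u)+\B_\tau(\nu,v)\bigr]-C\delta\ge\D_\tau(v)-C\delta.
\]
Choosing $\nu=\mu^*$ against every $\mu$, we get
\[
\J'_\tau(v)\le\max_\mu\bigl[-\B_\tau(\mu,\bar u)\bigr]+\B_0(\mu^*,\bar u)+\B_\tau(\mu^*,\bar u)+\D_\tau(v)+C\delta\le\D_\tau(v)+C\delta.
\]
Taking the maximum over $\tau$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nodal}]
Integrating the last inequality of \eqref{eq:bv2} over $s$ gives $\|\bar u-u\|_{L_1(\Omega)}\lesssim\delta$. Next, $|v_i-\bar u_i|\le\av_{U(Z_i)}E_\delta v$, so \eqref{eq:avg} gives
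\[
\D_\tau(v)\lesssim\int_\N p(t-\tau)\,E_\delta v(x,t)\,dx\,dt\lesssim\|E_\delta v\|_{\infty,1}.
\]
Given $s\in[0,T]$, choose $\tau\in\mathcal T$ with $|\tau-s|\le\delta$. Recall that $\tau\ge\delta$ and that $\kappa(t)\gtrsim\delta^{-1}$ for $|t|\le3\delta$. Every node with $|t_i-s|\le\delta$ thus has $w_i^\tau\gtrsim w_i$ and $\rho(t_i-\tau)\gtrsim\delta^{-1}$. Hence
\[
\sum_{|t_i-s|\le\delta}w_i|v_i-\bar u_i|\lesssim\delta\,\D(v).
\]
Summing over $O(\delta^{-1})$ values of $s$ proves the bound on the nodal sum. Finally, \eqref{eq:w1} gives
\[
|\Pi v(y,s)-u(y,s)|\lesssim\delta^{-m}\sum_{Z_i\in U(y,s)}w_i\bigl(|v_i-\bar u_i|+|\bar u_i-u(y,s)|\bigr).
\]
The integral of the right side over $y$ is at most $C\D(v)+C\sum_iw_i\sigma_i(s)$, and \eqref{eq:bv2} applies.
\end{proof}

\section{Analysis of Approximation Error}\label{app:approx}

Let $\mathfrak m=|Du(t)|\,dt$ be the measure on $\M\times(0,T)$ whose time slices are the variation measures of $u(t)$. It has bounded mass by \eqref{eq:bv}, and it dominates the spatial derivative $|D_xu|$.

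\begin{lemma}\label{lem:level}
Let $c\in I$ and $0\le s<t\le T$. Let $\xi\ge0$ be smooth, with $\partial_t\xi+b_c\cdot\nabla_x\xi=0$. Then
\[
\Bigl|\int_{\{u(t)>c\}}\xi(x,t)\,dx-\int_{\{u(s)>c\}}\xi(x,s)\,dx\Bigr|\le C\int_{\M\times(s,t)}\xi\,d\mathfrak m .
\]
The same holds for the sets $\{u<c\}$.
\end{lemma}

\begin{proof}
By \eqref{eq:bv}, $u\in BV(\M\times(0,T))$. Let $\widetilde Du$ be the diffuse part of its derivative and $\tilde u$ its approximate limit. On the jump set, let $u^\pm$ be the traces and $(\mathbf n_x,\mathbf n_t)$ the unit normal.

We use the chain rule \cite[Theorem 3.96]{AFP}: for a bounded vector-valued $BV$ function $\psi$ and a $C^1$ map $\vartheta$, the derivative of $\vartheta(\psi)$ has diffuse part $\nabla\vartheta(\tilde\psi)\widetilde D\psi$ and jump density $(\vartheta(\psi^+)-\vartheta(\psi^-))\otimes\mathbf n$. Apply it in charts to $\psi=(x,u)$. Equation \eqref{eq:pde} and geometry compatibility give
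\[
\widetilde D_tu+b_{\tilde u}\cdot\widetilde D_xu=0,\qquad
\mathbf n_t+\bar b\cdot\mathbf n_x=0,\qquad\text{where }\bar b=\frac{f_x(u^+)-f_x(u^-)}{u^+-u^-}.
\]
Now let $\vartheta$ be $C^1$, equal to $0$ on $(-\infty,c]$ and to $1$ on $[c+\epsilon,\infty)$, with $0\le\vartheta'\le2/\epsilon$. Consider the measure $(\partial_t+b_c\cdot\nabla_x)\vartheta(u)$.

Its diffuse part is $\vartheta'(\tilde u)(b_c-b_{\tilde u})\cdot\widetilde D_xu$. This is bounded by $C|\widetilde D_xu|$, because $|b_c-b_{\tilde u}|\lesssim\epsilon$ wherever $\vartheta'(\tilde u)\ne0$.

Its jump density is $(\vartheta(u^+)-\vartheta(u^-))(b_c-\bar b)\cdot\mathbf n_x$. Put $\Delta=|u^+-u^-|$. The first factor has modulus at most $\min\{1,2\Delta/\epsilon\}$. If it is nonzero, the interval between $u^-$ and $u^+$ meets $[c,c+\epsilon]$, so $|b_c-\bar b|\lesssim\Delta+\epsilon$. The density is therefore bounded by $C\Delta|\mathbf n_x|$.

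Thus $|(\partial_t+b_c\cdot\nabla_x)\vartheta(u)|\le C\mathfrak m$, uniformly in $\epsilon$ and $c$. Test this measure against $\xi$ times a cutoff in time, using $\dv b_c=0$ and the $L_1$ continuity of $u$. This gives the claim with $\vartheta(u)$ in place of $\mathbf 1_{\{u>c\}}$. Let $\epsilon\to0$. The argument for $\{u<c\}$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Choose $L_f$ with $|b_c(x)-b_{c'}(y)|\le L_f(|x-y|+|c-c'|)$ for $c,c'\in I$. Put $\Lambda=e^{L_fT}$ and $R=2(\Lambda+1)$. For $|t|\le T$, the flow $\Psi_t^c$ of $b_c$ preserves volume and is $\Lambda$-Lipschitz, and $|\Psi_t^c-\Psi_t^{c'}|\lesssim|c-c'|$. Let $\eta>0$ be a small constant. The constants in Steps 1 and 2 do not depend on $\eta$.

\emph{Step 1: particles.} A particle $k$ created at a point $x$ and a time $s_k$ is defined as follows. Choose a smooth probability density $\xi_k\lesssim\delta^{-d}$ supported within distance $\delta$ of $x$. Let $c_k\in I$ be a median of $u(\cdot,s_k)$ under this density. The path of the particle is $x_k(t)=\Psi^{c_k}_{t-s_k}(x)$ for $0\le t\le T$, and its load is
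\[
\lambda_k(t)=\mathfrak m\{(y,s):s_k<s<t,\ |y-x_k(s)|<R\delta\}.
\]
Start with no particles. At each time $\tau_j=j\delta\in[0,T]$, in increasing order, do the following.
\begin{enumerate}
\item[(i)] Remove every particle with $\lambda_k(\tau_j)>\eta\delta^d$.
\item[(ii)] As long as some point of $\M$ is at distance at least $\delta$ from all present particles, create a particle there.
\end{enumerate}
Step (ii) terminates by compactness. Let $\mathcal K_j$ be the set of particles present afterwards. Their positions at time $\tau_j$ form a $\delta$-net of $\M$.

Let $k\in\mathcal K_j$ and $t\in[s_k,\tau_j]$, so that $\lambda_k(t)\le\eta\delta^d$. The transported function $\xi_k\circ\Psi^{c_k}_{s_k-t}$ is a probability density, is $O(\delta^{-d})$, and is supported within distance $\Lambda\delta$ of $x_k(t)$. By Lemma~\ref{lem:level}, it gives mass at most $\frac12+C\eta\le\frac34$ to each of $\{u(t)>c_k\}$ and $\{u(t)<c_k\}$. So both $\{u(t)\le c_k\}$ and $\{u(t)\ge c_k\}$ have mass at least $\frac14$. For any $a\in\R$, we have $|u(t)-a|\ge|c_k-a|$ on one of these two sets. Hence
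\begin{equation}\label{eq:median}
|c_k-a|\lesssim\delta^{-d}\int_{|y-x_k(t)|\le\Lambda\delta}|u(y,t)-a|\,dy\qquad\text{for all }a\in\R.
\end{equation}

\emph{Step 2: particles stay separated.} Let $k\ne l$ belong to $\mathcal K_j$, and put $r(t)=|x_k(t)-x_l(t)|$. We claim that $r(\tau_j)\ge\delta/(2\Lambda)$.

Suppose not. When the later of the two was created, $r$ was at least $\delta$. Let $s<\tau_j$ be the last time with $r(s)=\delta$; then $s\ge\max\{s_k,s_l\}$. For $t\in[s,\tau_j]$, the domains of integration in \eqref{eq:median} for $k$ and $l$ lie in the geodesic ball of radius $R\delta$ about $x_k(t)$. Take $a$ to be the mean of $u(t)$ on that ball. The Poincar\'e inequality for $BV$ functions gives
\[
|c_k-c_l|\lesssim\delta^{1-d}\,|Du(t)|\bigl(\{y:|y-x_k(t)|<R\delta\}\bigr).
\]
Integrating over $[s,\tau_j]$ yields $(\tau_j-s)|c_k-c_l|\lesssim\delta^{1-d}\lambda_k(\tau_j)\le\eta\delta$. Gronwall's inequality, applied backward in time, now gives
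\[
\delta=r(s)\le\Lambda\bigl(r(\tau_j)+L_f(\tau_j-s)|c_k-c_l|\bigr)\le\delta/2+C\eta\delta.
\]
This is false for small $\eta$, which we now fix.

\emph{Step 3: counting.} By Step 2, $\#\mathcal K_j\lesssim\delta^{-d}$. A particle moves by $O(\delta)$ during one time step. Hence the tubes
\[
\{(y,s):\tau_j<s<\tau_{j+1},\ |y-x_k(s)|<R\delta\},\qquad k\in\mathcal K_j,
\]
have bounded overlap. The loads of all removed particles, taken at their removal times, therefore sum to at most $C\mathfrak m(\M\times(0,T))\le C$. Each of these loads exceeds $\eta\delta^d$, so $O(\delta^{-d})$ particles are removed. Adding those present at the last step, the total number of particles ever created is $O(\delta^{-d})$.

\emph{Step 4: shared flow networks.} By \cite[Theorem 5]{SH}, a function with bounded $C^q$ norm on a fixed cube in $\R^{D+1}$ can be approximated uniformly within $\delta$ by a ReLU network with depth $O(\log(1/\delta))$ and with $O(\delta^{-(D+1)/q}\log(1/\delta))$ nonzero parameters, all bounded by one. The maps $(x,t)\mapsto\Psi^c_{-t}(x)$ extend smoothly from $\Omega$ to such a cube, uniformly in $c\in I$. Take $q=2(D+1)$. For each $c\in\mathcal C$ we obtain an $\R^D$-valued network $\Theta_c$ with
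\[
|\Theta_c(x,t)-\Psi^c_{-t}(x)|\le\delta\quad\text{on }\Omega.
\]
Together these networks have $O(\delta^{-3/2}\log(1/\delta))$ parameters. This is $O(\delta^{-d})$, since $d\ge2$.

Let $\tilde c_k\in\mathcal C$ be a level nearest to $c_k$, and put $d_k(x,t)=|\Theta_{\tilde c_k}(x,t)-x_k(0)|_{\ell_1}$. Since $x_k(0)=\Psi^{c_k}_{-t}(x_k(t))$, the Lipschitz bounds on the flows give
\begin{equation}\label{eq:lag}
d_k(x,t)+\delta\asymp|x-x_k(t)|+\delta\quad\text{on }\Omega.
\end{equation}

\emph{Step 5: the network.} Let $s_k'$ be the last $\tau_j$ with $k\in\mathcal K_j$. With a large constant $C_4$, define
\[
\pi_k(x,t)=\bigl(d_k(x,t)-C_4\delta\bigr)_++(s_k-t)_++(t-s_k'-\delta)_+,\qquad
v_\delta=\max\Bigl\{-M,\ \max_k\Bigl(c_k-\frac{2M}{\delta}\pi_k\Bigr)\Bigr\}.
\]
Then $|v_\delta|\le M$. Given $t$ and the outputs of the $\Theta_c$, each $\pi_k$ costs $O(1)$ parameters. The maximum is a binary tree of gates $\max\{a,b\}=(a-b)_++b_+-(-b)_+$, of size $O(\delta^{-d})$ and depth $O(\log(1/\delta))$. To keep all parameters in $[-1,1]$, use positive homogeneity to compute $2^{-J}v_\delta$, where $2^J$ is a sufficiently large multiple of $1/\delta$. Then double the result $J$ times in constant width. Thus $v_\delta$ lies in the class \eqref{eq:class} with $B=1$, for a suitable $C_2$.

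\emph{Step 6: the error.} Let $z'=(x',t')\in\Omega$, with $\tau_j\le t'<\tau_j+\delta$. Some $k\in\mathcal K_j$ has $|x'-x_k(\tau_j)|<\delta$. By \eqref{eq:lag}, $\pi_k(z')=0$ if $C_4$ is large, so $v_\delta(z')\ge c_k$. Terms with $\pi_l(z')>\delta$ are below $-M$, so $v_\delta(z')\le c_l$ for some $l$ with $\pi_l(z')\le\delta$. Hence, for every $a\in\R$,
\[
|v_\delta(z')-a|\le\max\{|c_l-a|:\pi_l(z')\le\delta\}.
\]
Each such $l$ belongs to some $\mathcal K_i$ with $|\tau_i-t'|\le2\delta$, and \eqref{eq:lag} gives $|x'-x_l(\tau_i)|\lesssim\delta$. Now let $z'$ range over the points within distance $\delta$ of $(x,t)$, and apply \eqref{eq:median} at time $\tau_i$ with $a=u(x,t)$. We obtain
\[
E_\delta v_\delta(x,t)\lesssim\sum_{i:\,|\tau_i-t|\le3\delta}\delta^{-d}\int_{|y-x|\le C\delta}|u(y,\tau_i)-u(x,t)|\,dy.
\]
The sum has at most seven terms. By \eqref{eq:bv1} and \eqref{eq:bv}, the integral of each over $x$ is $O(\delta)$.
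\end{proof}

\section{Analysis of Quadrature Error}\label{app:quad}

\begin{proof}[Proof of Theorem~\ref{thm:quad}]
Choose finitely many smooth parametrizations $\phi_k:(-4,4)^m\to\N$, with volume densities $J_k$, and a smooth partition of unity $\psi_k$ with $\psi_k$ supported in $\phi_k((-1,1)^m)$. Let $\Lambda_1$ bound the differentials of all the maps $\iota\circ\phi_k$ on $[-\pi,\pi]^m$, and put $R=\lceil6\Lambda_1/\delta\rceil$.

\emph{Step 1: an exact rule in one chart.} Fix $k$. Divide $[-\pi,\pi)^m$ into congruent cubes of side $\ell\asymp\delta$, so small that $e^{m\ell R}\le4/3$ and that their images have diameter at most $\delta$. Each image contains a ball of radius $c_0\delta$. By \eqref{eq:fill} and reflection, it contains a node if $c_*$ is small.

For each node in $\phi_k([-\pi,\pi)^m)$, let $y_i=\phi_k^{-1}(Z_i)$. Let $Q_i$ be the cube containing $y_i$, let $n_i$ be the number of nodes in its image, and put $\lambda_i^0=\ell^m/n_i$. Let $\mathsf p$ be a real trigonometric polynomial of degree at most $R$ in each variable. Taylor's series and Bernstein's inequality $\|\partial^\beta\mathsf p\|_{L_1}\le R^{|\beta|}\|\mathsf p\|_{L_1}$ give
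\[
\sum_i\frac1{n_i}\int_{Q_i}|\mathsf p(y)-\mathsf p(y_i)|\,dy\le\sum_{\beta\ne0}\frac{\ell^{|\beta|}}{\beta!}\|\partial^\beta\mathsf p\|_{L_1}\le(e^{m\ell R}-1)\|\mathsf p\|_{L_1}\le\tfrac13\|\mathsf p\|_{L_1}.
\]
Consequently $\|\mathsf p\|_{L_1}\le\frac32\sum_i\lambda_i^0|\mathsf p(y_i)|$, and
\[
\Bigl|\int\mathsf p-\sum_i\lambda_i^0\mathsf p(y_i)\Bigr|\le\tfrac12\sum_i\lambda_i^0|\mathsf p(y_i)|.
\]
The quadrature error is thus a functional of norm at most $\frac12$ on the subspace of $\ell_1$ formed by the vectors $(\lambda_i^0\mathsf p(y_i))_i$. By the Hahn--Banach theorem there are $\lambda_{k,i}\in[\frac12\lambda_i^0,\frac32\lambda_i^0]$ with $\sum_i\lambda_{k,i}\mathsf p(y_i)=\int\mathsf p$ for all such $\mathsf p$. Define
\[
w_i=\sum_{k:\,\psi_k(Z_i)>0}\lambda_{k,i}\,\psi_k(Z_i)\,J_k(\phi_k^{-1}(Z_i)).
\]

\emph{Step 2: size of the weights.} A ball $U(z)$ meets boundedly many images of cubes, which gives the upper bound in \eqref{eq:w1}. For the lower bounds, choose $k$ with $\psi_k(z)\ge c_0$. Then $\psi_k\ge c_0/2$ on $U(z)$. The image of the cube containing $\phi_k^{-1}(z)$ lies in $U(z)$. Each of its $n_i\le N_\delta$ nodes has $w_i\gtrsim\delta^m/n_i$. Summing over them gives the first lower bound, and taking $z=Z_i$ gives the second.

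\emph{Step 3: plane waves.} Regard $\mathsf g=J_k\cdot(\psi_k\alpha e^{i\omega\cdot\iota})\circ\phi_k$ as a smooth periodic function. Let $\mathbf j\in\mathbb Z^m$ with $|\mathbf j|_\infty>R$. The phase $|\mathbf j|^{-1}(\omega\cdot\iota(\phi_k(y))-\mathbf j\cdot y)$ has gradient of norm at least $\frac12$, and its derivatives are bounded uniformly. Integrating by parts $3m+2$ times gives $|\widehat{\mathsf g}(\mathbf j)|\lesssim|\mathbf j|^{-3m-2}\|\alpha\|_{C^{3m+2}}$.

So $\mathsf g$ differs uniformly from its Fourier sum of degree $R$ by $O(R^{-2m-2}\|\alpha\|_{C^{3m+2}})$. The rule of Step 1 is positive, has mass $(2\pi)^m$, and is exact on that Fourier sum. Summing over $k$ proves \eqref{eq:w2}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:random}]
Since $e^y\le1+2y$ on $[0,1]$, independent random variables $Y_k\in[0,\beta]$ satisfy
\begin{equation}\label{eq:chernoff}
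\mathbb P\Bigl(\sum_kY_k>2\sum_k\mathbb EY_k+\beta s\Bigr)\le e^{-s}.
\end{equation}

We prove (b) first. Take a $(c_*\delta/2)$-net of $\Omega$ with $O(\delta^{-m})$ points; for large $n$ this is at most $n$. A ball of radius $c_*\delta/2$ about a net point contains no node with probability at most $e^{-c_0n\delta^m}$. By \eqref{eq:chernoff}, the concentric ball of radius $2\delta$ contains more than $Cn\delta^m$ nodes with probability at most $e^{-n\delta^m}$. Here $n\delta^m=C_1^m\log n$. For large $C_1$, a union bound gives \eqref{eq:fill} and, after folding, $N_\delta\lesssim n\delta^m$, with probability at least $1-\frac12n^{-A}$.

For \eqref{eq:ratio} we use the relative deviation inequality of Pollard and Haussler \cite{Hau}. For a pointwise measurable class $\mathcal H$ of functions with values in $[0,2M]$, and $\epsilon\ge C/n$, it gives
\[
\mathbb P\Bigl(\exists\psi\in\mathcal H:\ \mathbb E\psi(Z_1)>\frac3n\sum_{i\le n}\psi(Z_i)+\epsilon\Bigr)\le4\sup_{\mathsf Q}N(c_0\epsilon,\mathcal H,L_1(\mathsf Q))\,e^{-c_0n\epsilon}.
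\]
Take $\mathcal H=\{|v-\bar u|:v\in\F_\delta\}$ and $\epsilon=C_5\delta(\log n)^2$. By \eqref{eq:cover}, the logarithm of the covering number is $O(\delta^{-d}(\log n)^3)$. On the other hand, $n\epsilon=C_5C_1^m\delta^{-d}(\log n)^3$. For large $C_5$ the probability is at most $\frac12n^{-A}$.

We turn to (a). Given $X_k^0=y$, the probability that no other sample point is closer to $x$ is at most $e^{-c_0(n_0-1)|x-y|^d}$. Hence
\[
\mathbb Ee_0\lesssim\iint n_0\,e^{-c_0(n_0-1)|x-y|^d}\,|u_0(x)-u_0(y)|\,dx\,dy .
\]
This kernel is dominated by a multiple of $P$ at the scale $n_0^{-1/d}$, so \eqref{eq:bv1} gives $\mathbb Ee_0\lesssim n_0^{-1/d}$.

Finally, let $r=(C\log n_0/n_0)^{1/d}$ with $C$ large. By the net argument above, the initial sample has fill distance at most $r$ with probability at least $1-\frac12n_0^{-A}$. On that event,
\[
e_0\le\sum_kY_k,\qquad Y_k=\int_{|x-X_k^0|\le r}|u_0(x)-u_0(X_k^0)|\,dx.
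\]
We have $Y_k\lesssim r^d$, and $\mathbb EY_k\lesssim r^{d+1}$ by \eqref{eq:bv1}. Inequality \eqref{eq:chernoff} with $s=(A+1)\log n_0$ gives $e_0\lesssim r\log n_0$ with the stated probability.
\end{proof}

\end{document}
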